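# Scoring Rules that Forgive: Sharp Limits on Honesty after a Misreport

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two-stage questionnaire in which follow-up question $i$ is asked with the probability that the respondent reported for outcome $i$. The Multiplicative Quadratic Scoring Rule of Ling and Manek elicits both answers honestly, but a respondent who has overstated that probability by more than a factor of $2$ is rewarded for lying again. We prove that no jointly strictly proper rule with bounded payments improves on the factor $2$. We then allow the answer that follows a misreport to be off by $\xi$. For a fixed number of follow-up outcomes and a fixed factor $2<K<\infty$, the best possible follow-up incentive per unit of payment range is $\Theta(\xi^{2(K-2)/(K-1)})$. To tolerate all finite factors at once, it is $\Theta(\xi^2\log(1/\xi))$. These rates are attained by the *Oscillating Scoring Rule*, in which the low-order digits of the second answer act as a retraction of the first. For binary follow-ups, single-peaked rules achieve only $\exp(-\Theta(1/\xi))$.

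## 1 Introduction

A Strictly Proper Scoring Rule (SPSR) makes honesty the unique best answer to a single forecasting question [1]. When the answer also selects the next question, the respondent may lie in order to reach a question she finds easy. Ling and Manek [2] defined *Joint* SPSRs (J-SPSRs) to exclude this, and constructed one, the Multiplicative Quadratic Scoring Rule (MQSR).

They also observed that MQSR is not subgame perfect. If the respondent believes $p_i$ but has reported $q_i$, she strictly prefers to answer follow-up $i$ honestly only when $q_i<2p_i$. Separately, they asked which property of the quadratic makes their construction work.

We determine how far this margin can be improved. To our knowledge, neither a larger margin with bounded payments nor any limit on the margin was known. When follow-up $i$ is drawn with probability $q_i$ and payments are bounded, we show the following.

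1. The factor $2$ is optimal among all J-SPSRs, and every rule attaining it values follow-up information in proportion to $p_i^2$, up to constants (Theorem 1).
2. Every larger factor becomes possible if answers given *after a misreport* may have slack $\xi$. We find the optimal strength of incentives for every factor $K\ge2$ and every $0<\xi\le1/2$, up to a constant depending only on the number of follow-up outcomes (Theorem 2).
3. For binary follow-ups and any fixed factor above $2$, single-peaked rules are exponentially weaker than this optimum (Theorem 3).

Theorem 4 extends the results without slack to other ways of drawing the follow-up.

### 1.1 Motivation

Let $B(r,b)=1-\frac12\|r-e_b\|^2\in[0,1]$ be the quadratic score of report $r$ on outcome $b$. If follow-up $i$ is asked and the two outcomes are $a$ and $b$, MQSR with follow-up score $B$ pays
$$\big(2\cdot\mathbb 1(a=i)-q_i\big)\big(1+B(r,b)\big).$$

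Suppose Alice believes $p_1=0.1$, carelessly reports $q_1=0.25$, and is asked follow-up $1$. The first factor now has expectation $-0.05$, so she wants her second score to be as *low* as possible. If she gives the follow-up event probability $0.9$, she should report $0$. A moderate slip in one answer has reversed the next.

The standard remedy in decision markets is to divide a score by the probability that it is used, as in Chen, Kash, Ruberry and Shnayder [3]. Here that probability is $q_i$, so the payments become unbounded. Our aim is to find out what can be done for Alice on a fixed budget.

## 2 Problem Formulation

We use the model of [2], with shorter names for the follow-up variables. Norms of vectors are Euclidean, and $\Delta_n$ is the probability simplex.

**Questions** The initial question has $n\ge2$ outcomes, and the respondent reports $q\in\Delta_n$. She is then asked one of the follow-ups $Q_1,\dots,Q_n$, each with $m\ge2$ outcomes, and reports $r\in\Delta_m$.

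**Transitions** Follow-up $i$ is drawn with a known probability $\Pr(i|q)$. We take $\Pr(i|q)=q_i$, except in Lemma 1 and Section 5.2.

**Beliefs** The respondent is risk neutral. She believes that the initial outcome $a$ has law $p$ and, independently, that the outcome $b$ of $Q_i$ has law $\theta^{(i)}$.

**Payments** A rule pays $S(q,r,a,b,i)$. Rules and transitions are Borel measurable, and need not be continuous. A rule is *normalized* if it takes values in $[0,1]$. Any bounded rule can be normalized by a positive affine map, which changes no preferences.

Write $W_i(q,r;p,\theta)=\mathbb E_{a\sim p,\,b\sim\theta}\,S(q,r,a,b,i)$. A plan $(q,r^{(1)},\dots,r^{(n)})$ earns $\sum_i\Pr(i|q)\,W_i(q,r^{(i)};p,\theta^{(i)})$.

**Definition 1. J-SPSR [2]**
$S$ is a J-SPSR if, for all beliefs, the optimal plans are exactly those with $q=p$ and with $r^{(i)}=\theta^{(i)}$ whenever $\Pr(i|p)>0$.

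**Definition 2. Forgiveness**
Let $1<K\le\infty$ and $\xi\ge0$. A rule is *$(K,\xi)$-forgiving* if, whenever $0<q_i<Kp_i$ and for every $\theta$, the function $r\mapsto W_i(q,r;p,\theta)$ has a maximizer and all its maximizers lie within $\xi$ of $\theta$. For $K=\infty$ the condition reads $q_i,p_i>0$.

The slack $\xi$ matters only after a misreport, since a J-SPSR elicits exact answers from a respondent who follows an optimal plan.

**Definition 3. Stake**
The *stake* of a normalized J-SPSR is the largest $\sigma$ such that
$$W_i(p,\theta;p,\theta)-W_i(p,r;p,\theta)\ \ge\ \sigma\,p_i\,\|r-\theta\|^2$$
for all $p,i,r,\theta$ with $p_i>0$.

Thus $1/\sigma$ is the payment range needed for one unit of follow-up incentive. MQSR is $(2,0)$-forgiving, and rescaling it from $[-2,4]$ to $[0,1]$ gives stake $1/12$. We will see that the factor $p_i$ in Definition 3 is unavoidable.

Throughout, put
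$$s=\frac K{K-1}\qquad(s=1\text{ if }K=\infty).$$
Then $x-x/K=x/s$, and $K>2$ is equivalent to $s<2$.

## 3 The Factor of Two

Fix a normalized J-SPSR, an index $i$, the beliefs about the other follow-ups, and a distribution $p^\circ$ with $p^\circ_i=0$. We restrict attention to the segment $p(x)=xe_i+(1-x)p^\circ$. Put $\rho(x)=\Pr(i|p(x))$. Lemma 1 holds for any transition with $\rho>0$ on $(0,1]$.

For a report $x\in(0,1]$ and a belief $y\in[0,1]$, define
$$A_{x,y}(r;\theta)=W_i(p(x),r;p(y),\theta),\qquad g_x(\theta)=A_{x,x}(\theta;\theta),\qquad \ell_x(\theta)=A_{x,x/K}(\theta;\theta).$$
The function $A$ takes values in $[0,1]$, and is affine in $y$ and in $\theta$ separately. The function $g_x=\max_rA_{x,x}(r;\cdot)$ is convex, and strictly so because the maximizer is unique. The function $\ell_x$ is the value of an honest second answer after an overstatement by the factor $K$.

Let $V(y,\theta)$ be the value of the honest plan under beliefs $(p(y),\theta)$. Consider instead the plan that reports $p(x)$, answers $r$ to $Q_i$, and answers the other follow-ups honestly. It earns
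$$\rho(x)A_{x,y}(r;\theta)+O_x(y)\ \le\ V(y,\theta),\tag{1}$$
where $O_x$ is affine in $y$ and does not depend on $r$ or $\theta$. Equality holds at $y=x$, $r=\theta$. Let $\mu(x,\theta)$ be the slope in $y$ of the left side when $r=\theta$.

For a finite signed measure $\lambda$ on $\Delta_m$, write $\lambda(g)=\int g\,d\lambda$, and let $\|\lambda\|$ be its total variation. The next lemma applies the usual envelope argument [4].

**Lemma 1**
*The function $\mu(\cdot,\theta)$ is a subgradient of $V(\cdot,\theta)$. It is nondecreasing, with values in $[-1,1]$. If $\lambda$ has total mass zero, then $Y(x)=x^{-s}\rho(x)\lambda(g_x)$ is locally Lipschitz on $(0,1]$, and*
$$|Y(x)|\le\|\lambda\|\,x^{-s}\Big(\rho(0)+\int_0^x\rho\Big),\qquad Y'(x)=-s\,x^{-s-1}\rho(x)\,\lambda(\ell_x)\ \text{ a.e.}$$

*Proof.* $V(\cdot,\theta)$ is a maximum of affine functions from $[0,1]$ to $[0,1]$, so it is convex and $1$-Lipschitz. The claims about $\mu$ follow from (1), and $V(x,\theta)=V(0,\theta)+\int_0^x\mu(z,\theta)\,dz$.

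Let $\eta_x(\theta)\in[-1,1]$ be the slope in $y$ of $A_{x,y}(\theta;\theta)$, so that $\mu(x,\theta)=\rho(x)\eta_x(\theta)+O_x'$. Apply $\lambda$, which removes every term that does not depend on $\theta$:
$$\rho(x)\lambda(g_x)=\lambda(V(0,\cdot))+\int_0^x\rho(z)\lambda(\eta_z)\,dz.$$
Since $|\lambda(V(0,\cdot))|\le\|\lambda\|\rho(0)$, the bound on $Y$ follows. Differentiating and using $\ell_x=g_x-(x/s)\eta_x$ gives the formula for $Y'$. □

For $\rho(x)=x$, the lemma says
$$Y(x)=x^{1-s}\lambda(g_x),\qquad|Y(x)|\le\tfrac12\|\lambda\|x^{2-s},\qquad Y'(x)=-s\,x^{-s}\lambda(\ell_x)\ \text{ a.e.}\tag{2}$$
Taking $\lambda$ to be a difference of two point masses gives
$$|g_x(\theta)-g_x(\theta')|\le x.\tag{3}$$

We will also use *Jensen gaps*
$$\lambda(g)=\tfrac12g(\theta)+\tfrac12g(\theta')-g\big(\tfrac{\theta+\theta'}2\big),\qquad\theta\ne\theta'.$$
For these, $J(x)=\lambda(V(x,\cdot))=x\lambda(g_x)$ is the value, before the questionnaire starts, of a signal that moves the belief about $Q_i$ from the midpoint to $\theta$ or $\theta'$.

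**Theorem 1**
*Let $\Pr(i|q)=q_i$.*

*(a) No bounded J-SPSR is $(K,0)$-forgiving with $K>2$. This remains true if, after a misreport, honesty need only be one of the best answers. In particular, no bounded J-SPSR is subgame perfect.*

*(b) For a normalized $(2,0)$-forgiving J-SPSR and any Jensen gap, $0<J(1)\,x^2\le J(x)\le x^2$ on $(0,1]$.*

*Proof.* Suppose honesty is a best answer whenever $y>x/K$. For such $y$, the function $\theta\mapsto A_{x,y}(\theta;\theta)$ is a maximum of affine functions. Letting $y\downarrow x/K$ shows that $\ell_x$ is convex.

Take a Jensen gap $\lambda$. By (2), $Y$ is nonincreasing. Since $g_1$ is strictly convex and $\|\lambda\|=2$,
$$0<Y(1)\le Y(x)\le x^{2-s}.$$
If $s<2$, this fails as $x\to0$. If $s=2$, it is statement (b). □

This explains the role of the quadratic. Bounded payments force $J$ to vanish at least as fast as $\int_0^xz\,dz$. Forgiving a factor $K$ prevents it from vanishing faster than $x^s$. The two requirements meet at $x^2$.

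**Remark:** Suppose that after an honest first answer $p(x)$, every second answer $r$ costs at least $\kappa\|r-\theta\|^2$ relative to honesty. Then
$$g_x-\kappa\|\cdot\|^2\text{ is convex},\tag{4}$$
because at each $r$ it is supported by the affine function $A_{x,x}(r;\theta)+\kappa\|r\|^2-2\kappa\, r\cdot\theta$. The Jensen gap of $e_1,e_2$ and (2) then give $\kappa\le2x$. So the factor $p_i$ in Definition 3 is necessary, and every stake is at most $2$.

### 3.1 The price of slack

Following Shah and Zhou [5], Ling and Manek rescue additive rules by allowing slack in the first answer. We allow slack only after a misreport. Define
$$\Phi(K,\xi)=\xi^2\int_{\xi^2}^1z^{-s}\,dz=\begin{cases}(K-1)\big(\xi^{2(K-2)/(K-1)}-\xi^2\big),&K<\infty,\\[2pt]2\xi^2\ln(1/\xi),&K=\infty.\end{cases}$$

**Theorem 2**
*Let $\Pr(i|q)=q_i$, $2\le K\le\infty$ and $0<\xi\le\frac12$. Let $\sigma^*$ be the supremum of the stakes of normalized $(K,\xi)$-forgiving J-SPSRs. Then*
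$$c\,\Phi(K,\xi)\ \le\ \sigma^*\ \le\ C_m\,\Phi(K,\xi),$$
*where $c>0$ is absolute and $C_m$ depends only on $m$.*

We prove the right inequality here and the left one in Section 4. Restricting the integral to $[\xi^2,2\xi^2]$, and separately comparing it with the case $s=2$, shows that
$$\xi^2\le\xi^{4-2s}\le4\Phi\le4.\tag{5}$$

With slack, $\ell_x$ need not be convex. It becomes convex when we add the gain from a second lie,
$$\Gamma_x(\theta)=\sup_rA_{x,x/K}(r;\theta)-\ell_x(\theta)\ \ge0.$$
We compare this gain with the cost of a small lie after an honest first answer,
$$E_x(\theta)=\sup_{\|r-\theta\|\le\xi}\big[g_x(\theta)-A_{x,x}(r;\theta)\big].$$
The idea is that a large gain would tempt respondents with beliefs just below $x$ to lie on both questions.

**Lemma 2**
*For a normalized $(K,\xi)$-forgiving J-SPSR and every $h\in(0,\frac12]$,*
$$s\,\Gamma_x(\theta)\le\frac{E_x(\theta)}h+\mu(x,\theta)-\mu((1-h)x,\theta).$$

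*Proof.* For $y>x/K$, the supremum of $A_{x,y}(r;\theta)$ over all $r$ equals the supremum over $\|r-\theta\|\le\xi$. Both are $1$-Lipschitz in $y$, so they also agree at $y=x/K$.

Fix $r$ with $\|r-\theta\|\le\xi$. The function $Z(y)=A_{x,y}(r;\theta)-A_{x,y}(\theta;\theta)$ is affine, and $-E_x(\theta)\le Z(x)\le0$. At $y=(1-h)x$, inequality (1) and Lemma 1 give
$$xZ(y)\le V(y,\theta)-V(x,\theta)-\mu(x,\theta)(y-x)\le hx\,\big(\mu(x,\theta)-\mu(y,\theta)\big).$$
Extrapolating to $x/K=x-x/s$ gives $sZ(x/K)=sZ(x)+(Z(y)-Z(x))/h$. Substitute the two bounds and take the supremum over $r$. □

The cost $E_x$ is about $\xi^2$ times the curvature of $g_x$. The next lemma makes this precise without assuming smoothness. Integrals and the Laplacian $\operatorname{Lap}$ are taken in the affine hull of $\Delta_m$.

**Lemma 3**
*There are constants $\xi_0,C_1>0$ and a nonzero $C^2$ function $\psi\ge0$ supported in the interior of $\Delta_m$, all depending only on $m$, with the following property. Put $\lambda(g)=\int g\operatorname{Lap}\psi$ and $\omega=|\operatorname{Lap}\psi|$. For $\xi\le\xi_0$, the function $E_x$ has a continuous majorant $\bar E_x$ on the support of $\psi$ with*
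$$\int\omega\bar E_x\le C_1\xi^2,\qquad\int\omega^2\bar E_x\le C_1\xi^2\big(\lambda(g_x)+\xi^2x\big).$$

Appendix A contains the proof.

*Proof of the right inequality in Theorem 2.* If $\xi>\xi_0$, it follows from $\sigma^*\le2$ and (5). Otherwise use $\lambda$ from Lemma 3. It has total mass zero. It is nonnegative on convex functions, whose distributional Laplacians are nonnegative. By (2), $Y^*=\sup_xY(x)$ is finite and nonnegative.

Since $\ell_x+\Gamma_x$ is convex, (2) gives $Y'(x)\le x^{-s}\int\omega\,s\Gamma_x$. Let $H>0$ be a parameter. Wherever $\omega(\theta)>0$, apply Lemma 2 with
$$h=h(x,\theta)=\min\big\{\tfrac12,\ Hx^{s-1}/\omega(\theta)\big\}.$$
Then $\omega/h\le2\omega+\omega^2x^{1-s}/H$. By Lemma 3, for almost every $x$,
$$Y'(x)\le C_1\xi^2x^{-s}\Big(2+\frac{Y^*+\xi^2}H\Big)+\int\omega(\theta)\,x^{-s}\big[\mu(x,\theta)-\mu((1-h)x,\theta)\big]\,d\theta.\tag{6}$$

To integrate the last term over $x$, fix $\theta$. Let $\nu$ be the Stieltjes measure of $\mu(\cdot,\theta)$, which has mass at most $2$. The bracket is at most $\nu([(1-h)x,x])$. If a point $t$ lies in this interval, then $t\le x\le2t$ and
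$$x-t\le Hx^s/\omega\le4Ht^s/\omega.$$
So the integral of $x^{-s}$ over those $x$ whose interval contains $t$ is at most $4H/\omega$. By Tonelli's theorem, the last term of (6) integrates to at most $8H\operatorname{vol}(\operatorname{supp}\psi)$.

For $x\le\xi^2$, (2) and (5) give $Y(x)\le2\|\lambda\|\Phi$. For larger $x$, integrate (6) from $\xi^2$. Together these give
$$Y^*\le2\|\lambda\|\Phi+2C_1\Phi+\frac{C_1\Phi}H(Y^*+\xi^2)+8H\operatorname{vol}(\operatorname{supp}\psi).$$
Choose $H=2C_1\Phi$ and use (5). This yields $Y^*=O_m(\Phi)$.

Finally, if the stake is $\sigma$, then (4) at $x=1$ gives
$$Y^*\ge\lambda(g_1)\ge\sigma\lambda(\|\cdot\|^2)=2(m-1)\,\sigma\int\psi.\qquad\square$$

The last step works at every $x$. The coefficient $\kappa$ in (4) is therefore $O_m(\Phi\,p_i^{s-1})$ at *each* belief $p$, and the bound is not caused by a few exceptional beliefs.

## 4 The Oscillating Scoring Rule

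For $K=2$, MQSR proves the left inequality of Theorem 2. Assume from now on that $K>2$, so $1\le s<2$. In this section and Appendix B, $C$ denotes absolute constants. The construction is suggested by a mechanism just outside our model.

**Example 1**
*As in the self-correction setting of [5], let the respondent revise her first answer. After seeing $i$, she submits $r$ together with a number $t\in[0,q_i]$, and receives*
$$\frac{2t\cdot\mathbb 1(a=i)-t^2}{q_i}\,B(r,b)+B(q,a).$$
*This payment is bounded. Whatever $q$ was, if $p_i>0$ her unique best choice is $t=\min(p_i,q_i)$ and $r=\theta^{(i)}$. Since $2tp_i-t^2\le p_i^2$, her unique best first answer is $q=p$.*

An explicit retraction thus removes the barrier. Our model has no such message, but an answer that is only needed to accuracy $\xi$ has digits to spare. We use them to signal whether $q_i$ was too high or too low.

### 4.1 Oscillating Quadratic Scores

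We need a family of strongly convex functions $f(\tau,\cdot)$ whose derivative in $\tau$ attains its maximum and its minimum near every point. We obtain it by adding a small, fast oscillation to a quadratic, in the spirit of Nash's construction of $C^1$ isometric embeddings [6]. Put $N=16/\xi$ and $\Lambda=11N^2$. For $t>0$, define
$$\varphi(t,\theta)=7+4\sin u+2\|\theta\|^2\cos^2u,\quad u=N\theta_1+\Lambda\ln t,\qquad f(\tau,\theta)=\int_0^\tau\varphi(t,\theta)\,dt.$$
The Savage form [1] of $f(\tau,\cdot)$ and its divergence are
$$P_\tau(r;\theta)=f(\tau,r)+\nabla f(\tau,r)\cdot(\theta-r),\qquad D_\tau(\theta,r)=f(\tau,\theta)-P_\tau(r;\theta).$$

**Lemma 4**
*For $r,\theta\in\Delta_m$ and $t,\tau>0$:*

*(a) $3\le\varphi\le11$, with $\varphi=11$ when $\sin u=1$ and $\varphi=3$ when $\sin u=-1$.*

*(b) $\varphi$ is $10N$-Lipschitz in $\theta$ and $66N^2$-Lipschitz in $\ln t$.*

*(c) $\frac\tau2\|r-\theta\|^2\le D_\tau(\theta,r)\le\frac{3\tau}2\|r-\theta\|^2$, and $0\le P_\tau(r;\theta)\le f(\tau,\theta)\le11\tau$.*

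*Proof.* Since $\|\theta\|\le1$, the function $4z+2\|\theta\|^2(1-z^2)$ is nondecreasing on $[-1,1]$. This gives (a). Part (b) follows from $|\partial\varphi/\partial u|\le6$ and $\|\nabla(2\|\theta\|^2)\|\le4$.

For (c), write $2\cos^2u=1+\cos2u$ and integrate. With $u=N\theta_1+\Lambda\ln\tau$,
$$\frac{f(\tau,\theta)}\tau=7+\|\theta\|^2+\frac{4\sin(u-\arctan\Lambda)}{\sqrt{1+\Lambda^2}}+\frac{\|\theta\|^2\cos(2u-\arctan2\Lambda)}{\sqrt{1+4\Lambda^2}}.$$
The Hessian of the last two terms has norm at most $4N^2/\Lambda+(2+8N+4N^2)/(2\Lambda)\le1$. So the Hessian of $f(\tau,\cdot)$ has eigenvalues in $[\tau,3\tau]$, which gives the bounds on $D_\tau$. The bounds on $P_\tau$ follow from $3\tau\le f\le11\tau$ and $\|r-\theta\|^2\le2$. □

Next we choose how $\tau$ depends on the first report. For $x\in(0,1]$, put
$$I(x)=\int_0^x\big(z(z+\xi^2)\big)^{-s/2}dz,\qquad v(x)=\Phi\,\frac{I(x)^2}{I(1)^2},\qquad k(x)=x^sv'(x),$$
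with $v(0)=0$. The oscillation creates an incentive to lie on both questions. We will offset it with a first-stage score of curvature
$$\gamma(x)=1+\frac{k(x)}x+N^2\,\frac{k(x)v'(x)}{v(x)}.$$
The *elasticity* of a positive function $w$ is $xw'(x)/w(x)$.

**Lemma 5**
*(a) $\Phi x^{2-s}\le v(x)\le16x^{2-s}$.*

*(b) The elasticities of $v$ and $k$ lie in $[0,1]$, and those of $v'$ and $\gamma$ lie in $[-2,0]$.*

*(c) $\int_0^1\gamma\le C$.*

The proof is in Appendix B.1.

### 4.2 Honesty before and after a Misreport

Let $G''=\gamma$ with $G(0)=G'(0)=0$. Its divergence $D_G(y,x)=G(y)-G(x)-G'(x)(y-x)$ is at least $\frac12(y-x)^2$. The tangent to $y^s$ at $x>0$ is
$$\beta(x,y)=x^s+sx^{s-1}(y-x)=sx^{s-1}(y-x/K)\ \le\ y^s.$$
Define
$$T(x,r;y,\theta)=\beta(x,y)\,P_{v(x)}(r;\theta)+k(x)\,(y-x)\,\varphi(v(x),r),\qquad F(y,\theta)=y^sf(v(y),\theta).\tag{7}$$
Then $T$ is affine in $y$ and in $\theta$ separately, and $T(x,\theta;x,\theta)=F(x,\theta)$. Also $F\ge0$ and $F(0,\cdot)=0$.

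**Lemma 6**
*There is an absolute constant $C_0$ such that $T(x,r;y,\theta)\le F(y,\theta)+C_0D_G(y,x)$ for all $x\in(0,1]$, $y\in[0,1]$ and $r,\theta\in\Delta_m$.*

The proof is in Appendix B.2. The *Oscillating Scoring Rule* (OSR) is
$$S(q,r,a,b,i)=\frac{T\big(q_i,r;\mathbb 1(a=i),e_b\big)}{q_i}+(C_0+1)\sum_{j=1}^n\Big[G(q_j)+G'(q_j)\big(\mathbb 1(a=j)-q_j\big)\Big].\tag{8}$$
We now verify that it proves the left inequality of Theorem 2.

**Bounded payments**
We have $|\beta|\le2x^{s-1}$, and $k\le x^{s-1}v$ by Lemma 5(b). Lemmas 4 and 5(a) then give $|T|\le33x^{s-1}v(x)\le528x$. The sum in (8) equals $G'(q_a)-\sum_j\big(q_jG'(q_j)-G(q_j)\big)$, which lies in $[-G'(1),G'(1)]$. By Lemma 5(c), $|S|\le C$.

**The first question**
Since $a$ and $b$ are independent, a plan earns
$$\sum_{i:\,q_i>0}T(q_i,r^{(i)};p_i,\theta^{(i)})+(C_0+1)\sum_j\big[G(p_j)-D_G(p_j,q_j)\big].$$
By Lemma 6 and $F\ge0$, this is at most
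$$\sum_iF(p_i,\theta^{(i)})+(C_0+1)\sum_jG(p_j)-\tfrac12\|q-p\|^2.$$
The honest plan earns exactly the first two terms. So every plan with $q\ne p$ is strictly worse, whatever its second answers are.

**The second question after an honest answer**
If $q=p$ and $p_i>0$, answering $r$ instead of $\theta$ costs
$$p_i^{s-1}D_{v(p_i)}(\theta,r)\ \ge\ \tfrac12\Phi\,p_i\|r-\theta\|^2,$$
by Lemmas 4(c) and 5(a). Hence OSR is a J-SPSR, and its stake after normalization is at least $c\Phi$.

**The second question after a misreport**
Let $x=q_i$, $y=p_i$ and $\tau=v(x)$, with $0<x<Ky$. Then $\beta(x,y)>0$, and the respondent maximizes the continuous function
$$r\mapsto-\beta(x,y)\,D_\tau(\theta,r)+k(x)(y-x)\,\varphi(\tau,r).$$
By Lemma 4(a), the second term attains its global maximum whenever $r_1$ lies in a certain arithmetic progression of step $2\pi/N<1$. Moving mass between the first coordinate of $\theta$ and the others gives such a point $r^*\in\Delta_m$ with $\|r^*-\theta\|\le2\pi\sqrt2/N$.

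No report beats $r^*$ on the second term, so every maximizer $r$ has $D_\tau(\theta,r)\le D_\tau(\theta,r^*)$. By Lemma 4(c),
$$\|r-\theta\|\le\sqrt3\,\|r^*-\theta\|\le2\pi\sqrt6/N<\xi.$$
So OSR is $(K,\xi)$-forgiving, which completes the proof of Theorem 2. □

## 5 Other Rules and Other Transitions

Two questions remain. Is the oscillation needed? And how much of the barrier is due to the particular transition $\Pr(i|q)=q_i$?

### 5.1 Single-Peaked Rules

Let $m=2$. Call a $(K,\xi)$-forgiving rule *single-peaked* if, in every situation covered by Definition 2, $W_i$ is nondecreasing in $r_1$ up to a maximizer and nonincreasing afterwards. MQSR is single-peaked for $K=2$.

**Theorem 3**
*Let $\Pr(i|q)=q_i$, $m=2$, $2<K\le\infty$ and $0<\xi\le\frac14$. The supremum of the stakes of normalized single-peaked $(K,\xi)$-forgiving J-SPSRs lies between*
$$e^{-10/\xi}\qquad\text{and}\qquad8\,\xi^{-2}\,2^{-(2-s)/(2\xi)}.$$

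The proof is in Appendix C. Its construction borrows the exponential scoring rule of Oesterheld, Treutlein, Cooper and Hudson [7, Theorem 5]. They study a single forecast that influences its own outcome, and show that accuracy there requires exponentially uneven incentives [7, Theorem 6]. In our problem the exponential cost applies to single-peaked rules, and Theorem 2 shows that general rules escape it.

### 5.2 General Transitions

Part (b) below concerns the symmetric case of the affine transitions in [2, Appendix A].

**Theorem 4**
*(a) Suppose $c_0\pi(q_i)\le\Pr(i|q)\le\pi(q_i)$, where $c_0>0$ and $\pi$ is nondecreasing and vanishes exactly at $0$. For $1<K\le\infty$, a bounded $(K,0)$-forgiving J-SPSR exists if and only if $\inf_{0<x\le1}\pi(x)/x^{s-1}>0$. In particular, if $\Pr(i|q)\propto q_i^t$ with $t>0$, the best factor is $1+1/t$.*

*(b) Suppose $\Pr(i|q)=(q_i+\alpha)/(1+n\alpha)$ with $0<\alpha\le1/n$. For $2\le K\le\infty$, the best stake of a normalized $(K,0)$-forgiving J-SPSR is $\Theta(\alpha^{1-s/2})$, with absolute constants.*

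*Proof.* Take a normalized $(K,0)$-forgiving J-SPSR and the Jensen gap of $e_1,e_2$. As in Theorem 1, $\ell_x$ is convex, so Lemma 1 gives
$$0<\rho(1)\lambda(g_1)=Y(1)\le Y(x)\le2x^{-s}\Big(\rho(0)+\int_0^x\rho\Big).$$
In (a), the right side is at most $2\pi(x)/x^{s-1}$, which proves necessity. In (b), we have $\rho(1)\ge\frac12$, and $\lambda(g_1)\ge\sigma/2$ by (4). Taking $x=\sqrt\alpha$ gives $\sigma\le20\alpha^{1-s/2}$.

For the constructions, we replace the square in MQSR by a convex function $w\ge0$ and pay
$$\frac{w(q_i)+w'(q_i)(\mathbb 1(a=i)-q_i)}{\Pr(i|q)}\,B(r,b)+B(q,a).$$
In both cases below, $w(p_i)>0$ exactly when $\Pr(i|p)>0$. Tangents lie below $w$ and $B\ge0$, so the first term has expectation at most $\sum_iw(p_i)\,\mathbb E_{b\sim\theta^{(i)}}B(\theta^{(i)},b)$. The honest plan attains this value. Strict propriety of $B$ then makes the rule a J-SPSR. If $w$ is increasing with elasticity at most $s$, then $w(x)+w'(x)(y-x)>0$ for $y>x/K$, so the rule is $(K,0)$-forgiving.

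For (a), take $w(x)=x^s$. The numerator has absolute value at most $sq_i^{s-1}$, so payments are bounded.

For (b), take $w(x)=\alpha^{1-s/2}(\alpha+x^2)^{s/2}$. It is convex, has elasticity below $s$, and satisfies $w\le\alpha+x^2$ and $w'\le2x$. Since $(q_i+\alpha)/2\le\Pr(i|q)\le q_i+\alpha$, payments lie in $[-6,7]$. Finally,
$$w(x)\ge\tfrac12\alpha^{1-s/2}(\alpha+x^2)\ge\tfrac12\alpha^{1-s/2}\,x(x+\alpha),$$
so the stake is $\Omega(\alpha^{1-s/2})$. □

## 6 Discussion

Remaining honest after a lie is known in dynamic mechanism design as strong truthfulness [8]. Our results compare four ways of obtaining it, exactly or approximately, for a respondent with $p_i>0$.

1. **Unbounded payments.** The rule of Section 5.2 with $w(x)=x$ is $(\infty,0)$-forgiving, but pays up to order $1/q_i$.
2. **Different transitions.** Affine transitions with parameter $\alpha$ give stake $\Theta(\sqrt\alpha)$ with no slack. Plain inverse probability weighting [3], which is the case $w=1$, gives only $\Theta(\alpha)$.
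3. **Slack.** Keeping the transitions and the message format gives stake $\Theta(\xi^2\log(1/\xi))$ for fixed $m$.
4. **Retraction.** One extra message gives exact answers with bounded payments (Example 1).

OSR is hard to explain to a respondent, and its main purpose is to show that the limit in Theorem 2 is the true one. Where the interface permits it, explicit retraction is the simpler design.

### 6.1 Future Work

The construction in Theorem 2 is uniform in $m$, but the matching bound is not. We do not know whether $C_m$ can be made absolute. Theorem 3 leaves the constant in the exponent open, and covers only binary follow-ups.

All our results concern two stages. In a longer questionnaire, any later answer could carry a retraction of any earlier one. It would be interesting to know whether the cost of slack must be paid at every stage.

## 7 Conclusion

When follow-ups are drawn from the reported distribution and payments are bounded, the margin $q_i<2p_i$ of MQSR cannot be widened by any J-SPSR. Allowing slack after a misreport widens it at a polynomial cost, which we determined up to constants for each fixed number of follow-up outcomes. For binary follow-ups, no single-peaked rule achieves a polynomial cost.

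## A Appendix: Proof of Lemma 3

Choose a closed ball with center $\theta_0$ and radius $3R$ in the interior of $\Delta_m$. Put
$$\psi(\theta)=\big(R^2-\|\theta-\theta_0\|^2\big)_+^4,\qquad\xi_0=R/4.$$
The function $\psi$ has Lipschitz third derivatives. Its second derivatives are $O_m\big((R^2-\|\theta-\theta_0\|^2)_+^2\big)$, so $\omega^2=O_m(\psi)$.

Write $g=g_x$, and let $\mathcal M$ be the operator that averages over balls of radius $4\xi$. Within distance $2R$ of $\theta_0$, define
$$\bar E_x=2^{m-1}(\mathcal Mg-g).$$
This function is continuous, and it is nonnegative by Jensen's inequality.

**The majorant** Let $\theta\in\operatorname{supp}\psi$ and $\|r-\theta\|\le\xi$. The affine function $A_{x,x}(r;\cdot)$ lies below $g$ and touches it at $r$. Hence $A_{x,x}(r;\theta)\ge2g(r)-g(2r-\theta)$. The convex function $\tilde g=g-A_{x,x}(\theta;\cdot)$ is nonnegative and vanishes at $\theta$. Therefore
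$$g(\theta)-A_{x,x}(r;\theta)\le\tilde g(\theta)-2\tilde g(r)+\tilde g(2r-\theta)\le\tilde g(2r-\theta).$$
The last value is at most the average of $\tilde g$ over the ball of radius $2\xi$ about $2r-\theta$. That ball lies in the ball of radius $4\xi$ about $\theta$. So the value is at most $2^{m-1}\mathcal M\tilde g(\theta)=\bar E_x(\theta)$.

**The integrals** For continuous $\chi$ supported within distance $2R$ of $\theta_0$, symmetry of $\mathcal M$ gives
$$\int\chi\,(\mathcal Mg-g)=\int(\mathcal M\chi-\chi)\,\big(g-g(\theta_0)\big).$$
By (3), $|g-g(\theta_0)|\le x\le1$.

For the first bound, take a fixed smooth $\chi\ge\omega$. Taylor's theorem gives $\mathcal M\chi-\chi=O_m(\xi^2)$, so $\int\omega\bar E_x=O_m(\xi^2)$.

For the second, take $\chi=\psi$. Terms of odd order average to zero, so
$$\mathcal M\psi-\psi=c_m\xi^2\operatorname{Lap}\psi+O_m(\xi^4)$$
for a constant $c_m>0$. Hence $\int\psi(\mathcal Mg-g)=c_m\xi^2\lambda(g)+O_m(\xi^4x)$. Since $\omega^2=O_m(\psi)$ and $\lambda(g)\ge0$, the second bound follows. □

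## B Appendix: Proofs for the Oscillating Scoring Rule

### B.1 Proof of Lemma 5

**Part (b)** The elasticity of $I'$ lies in $[-s,-s/2]$. Thus $I'(z)\ge I'(x)(x/z)^{s/2}$ for $z\le x$. Integrating shows that the elasticity of $I$ lies in $[0,1-s/2]$.

Since $v\propto I^2$ and $v'\propto II'$, the elasticities of $v$, $v'$ and $k$ lie in $[0,2-s]$, $[-s,1-s]$ and $[0,1]$ respectively. Moreover,
$$\frac{k(x)v'(x)}{v(x)}=\frac{4\Phi}{I(1)^2}\,(x+\xi^2)^{-s}.\tag{9}$$
So each of the three terms of $\gamma$ has elasticity in $[-2,0]$, and therefore $\gamma$ does too.

**Part (a)** The lower bound follows from $v(1)=\Phi$ and the elasticity of $v$. For the upper bound, $I'(z)\le\xi^{-s}z^{-s/2}$ gives
$$\frac{v(x)}{x^{2-s}}\le\frac{4\Phi\,\xi^{-2s}}{(2-s)^2I(1)^2}.$$
Restricting $I(1)$ to $[0,\xi^2]$ and to $[\xi^2,1]$ gives, respectively,
$$I(1)\ge\frac{\xi^{2-2s}}{2-s},\qquad I(1)\ge\frac\Phi{2\xi^2}.\tag{10}$$
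If $s\le3/2$, use each of these once to bound the ratio by $8/(2-s)\le16$. If $s\ge3/2$, use the first twice to bound it by $4\Phi\xi^{2s-4}\le4/(s-1)\le8$.

**Part (c)** We have $\int_0^1k(x)/x\,dx\le v(1)=\Phi\le1$. Since $(x+\xi^2)^{-s}\le I'(x)$, (9) and (10) give
$$N^2\int_0^1\frac{kv'}v\le\frac{4N^2\Phi}{I(1)}\le8N^2\xi^2=2048.\qquad\square$$

### B.2 Proof of Lemma 6

Put $\tau=v(x)$ and $\delta=\|r-\theta\|$. We use the identities
$$F(y,\theta)=y^sf(\tau,\theta)+y^s\int_x^yv'(z)\varphi(v(z),\theta)\,dz,\qquad D_G(y,x)=\int_x^y(y-z)\gamma(z)\,dz.$$
By Lemma 5(b), $\gamma$ is nonincreasing, and $\gamma(z)\ge\gamma(x)/4$ for $z\le2x$. Also $\gamma(x)\ge k(x)/x$. Since $\beta\le y^s$ and $0\le P_\tau\le f(\tau,\theta)$, we always have $\beta P_\tau\le y^sf(\tau,\theta)$.

**Case 1: $y>2x$.** Here $\beta P_\tau\le F(y,\theta)$, so $T-F\le11k(x)(y-x)$. Restricting the integral for $D_G$ to $[x,3x/2]$ gives
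$$D_G(y,x)\ge\frac x2\cdot\frac{y-x}2\cdot\frac{\gamma(x)}4\ge\frac{k(x)(y-x)}{16}.$$

**Case 2: $y<3x/4$.** The second term of $T$ is negative, and $k$ is nondecreasing. Hence
$$T-F\le11\,y^s\int_y^xv'(z)\,dz\le11\int_y^xk(z)\,dz\le11\,xk(x).$$
On the other hand, $D_G(y,x)\ge\frac12\gamma(x)(x-y)^2\ge xk(x)/32$.

**Case 3: $3x/4\le y\le2x$.** Here $x^s/2\le\beta\le y^s$. Lemma 4(c) gives $\beta P_\tau\le y^sf(\tau,\theta)-x^s\tau\delta^2/4$. With Lemma 4(b),
$$T-F\le-\frac{x^s\tau\delta^2}4+10Nk(x)|y-x|\,\delta+\int_x^y\Big[k(x)\varphi(\tau,\theta)-y^sv'(z)\varphi(v(z),\theta)\Big]dz.$$
Maximizing over $\delta$ bounds the first two terms by
$$100N^2\,\frac{k(x)v'(x)}{v(x)}\,(y-x)^2\le100\,\gamma(x)(y-x)^2.$$
For $z$ between $x$ and $y$, the elasticity bounds of Lemma 5(b) give
$$|y^sv'(z)-k(x)|\le C\,\frac{k(x)}x\,|y-x|,\qquad|\ln v(z)-\ln\tau|\le C\,\frac{v'(x)}{v(x)}\,|y-x|.$$
By Lemma 4(a) and (b), the integrand has absolute value at most $C\gamma(x)|y-x|$. Therefore $T-F\le C\gamma(x)(y-x)^2$, while $D_G(y,x)\ge\gamma(x)(y-x)^2/8$.

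In each case $T-F$ is at most an absolute constant times $D_G(y,x)$. □

## C Appendix: Proof of Theorem 3

We identify $r$ and $\theta$ with their first coordinates. The Euclidean distance between them is then $\sqrt2\,|r-\theta|$.

### C.1 Bounding the Stake

For $y>x/K$, the function $A_{x,y}(\cdot\,;\theta)$ is nondecreasing on $[0,\theta-\xi]$ and nonincreasing on $[\theta+\xi,1]$. By continuity in $y$, the same holds for $A=A_{x,x/K}$.

Put $M=\lfloor1/(2\xi)\rfloor-1\ge1$, and $\theta_j=\frac12+j\xi$ for $|j|\le M+1$. Define
$$d_j(g)=g(\theta_{j+1})-g(\theta_j),\qquad\lambda(g)=\sum_{j=0}^{M-1}2^{-j-1}\big(d_j(g)-d_{-j-1}(g)\big).$$
Then $\lambda$ has total mass zero and $\|\lambda\|\le4$. Each summand is nonnegative on convex functions.

Let $t_j\in[-\xi,\xi]$ be $\xi$ times the slope of $A(\theta_j;\cdot)$. For $-M\le j<M$, belief $\theta_{j+2}$ weakly prefers report $\theta_{j+1}$ to report $\theta_j$, and belief $\theta_{j-1}$ has the opposite weak preference. These two facts say
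$$2t_j-t_{j+1}\le d_j(\ell_x)\le2t_{j+1}-t_j.$$
Use the left inequality for $j\ge0$ and the right one for $j<0$. Both sums telescope, and
$$\lambda(\ell_x)\ge(t_0-2^{-M}t_M)-(t_0-2^{-M}t_{-M})\ge-2^{1-M}\xi.$$

Put $x_*=2^{-M}$. By (2), $Y(x_*)\le2x_*^{2-s}$ and $Y'(x)\le4\xi x_*x^{-s}$ almost everywhere. Since $\int_{x_*}^1x^{-s}dx\le Mx_*^{1-s}$ and $\xi M\le\frac12$, we get $Y(1)\le4x_*^{2-s}$.

If the stake is $\sigma$, the summand $j=0$ and (4) give $Y(1)=\lambda(g_1)\ge2\sigma\xi^2$. Since $M\ge1/(2\xi)-2$,
$$\sigma\le2\xi^{-2}2^{-(2-s)M}\le8\xi^{-2}2^{-(2-s)/(2\xi)}.$$

### C.2 A Single-Peaked Construction

Put $L=5/\xi\ge20$, and let $P(r;\theta)=e^{Lr}\big(1+L(\theta-r)\big)$ be the tangent to $e^{L\theta}$ at $r$. Define
$$\tilde T(x,r;y,\theta)=\tfrac12x(x+y)\,P(r;\theta)+\tfrac32x(y-x)\,e^{Lr},$$
and pay
$$\tilde T\big(q_i,r;\mathbb 1(a=i),\mathbb 1(b=1)\big)/q_i-3e^{2L}\|q-e_a\|^2.$$
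These payments lie in an interval of length $8e^{2L}$.

Differentiating gives
$$\partial_r\tilde T=\tfrac12xL^2e^{Lr}\big[(x+y)(\theta-r)+3(y-x)/L\big].$$
So for all $x>0$ and all $y$, the payoff is single-peaked in $r$, with a unique maximizer satisfying $\sqrt2\,|r-\theta|\le3\sqrt2/L<\xi$.

Now write $\delta=|r-\theta|$. We have $P\le e^{L\theta}-L^2\delta^2/2$ and $|e^{Lr}-e^{L\theta}|\le Le^L\delta$. Hence
$$\tilde T\le(2xy-x^2)e^{L\theta}-\tfrac14(xL\delta)^2+\tfrac32e^L|y-x|\,(xL\delta)\le y^2e^{L\theta}+\tfrac94e^{2L}(y-x)^2.$$
The honest value of $\tilde T$ is $y^2e^{L\theta}$. The last term of the payment charges an extra $3e^{2L}\|q-p\|^2$ in expectation, so every plan with $q\ne p$ is strictly worse than honesty.

When $q=p$, a second answer $r$ costs at least $p_iL^2\delta^2/2$. The rule is therefore a J-SPSR, and its stake after normalization is at least $L^2/(32e^{2L})\ge e^{-10/\xi}$. □
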